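\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\optI}{\mathrm{opt}_{\mathrm{I}}}
\newcommand{\Cs}{C_\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\vac}{\mathbf{0}}

\title{Sharp Limits for Agnostic Pure Product State Tomography\\ via Non-Adaptive Local Measurements}
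\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well the pure product state closest to an arbitrary $n$-qubit state can be learned from local measurements that are fixed in advance. Arulandu, Diakonikolas, Kane and Li achieve trace distance $O(\opt\sqrt{\log(1/\opt)})+\eps$ in this model, where $\opt$ is the distance of the best product state. We determine the optimal error for small $\opt$, including its leading constant.
\begin{itemize}[leftmargin=*]
\item We prove an unconditional lower bound. Any approximation ratio below $\Cs=(1+\sqrt2)/2\approx1.207$ requires $\exp(\widetilde\Omega(n^{1/3}))$ copies. If each measurement may entangle blocks of $d$ qubits, the bound is $\exp(\Omega((n/(d\log n))^{1/3}))$.
\item We give a matching algorithm. For every fixed $\gamma>0$, it runs in polynomial time, uses only random single-qubit Pauli measurements, and achieves error $(\Cs+\gamma)\opt+\eps$ whenever $\opt$ is below a constant depending on $\gamma$.
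\item If the best product state has small infidelity $\eta$, the same two results identify the optimal infidelity with polynomially many copies as $\eta+(1/4+o(1))\eta^2$.
\item The model breaks down exactly at fidelity $1/2$. At any constant below $1/2$, finding a product state of any constant fidelity requires $\exp(\widetilde\Omega(n^{1/3}))$ copies. At any constant above $1/2$, it can be done with $O(n\log n)$ copies and unbounded computation.
\end{itemize}
The lower bound rests on a decoy: a highly mixed state that non-adaptive local measurements cannot distinguish from a nearly pure product state. The algorithm applies an outlier filter to the quantum state itself, and simulates that filter after all measurements have been made.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Background and Motivation}
In agnostic tomography~\cite{GIKL24}, we receive copies of an arbitrary state $\rho$ and look for its best approximation in a simple class. For pure product states, Bakshi et al.~\cite{BBK25} find a state whose fidelity is within $\eps$ of the optimum. Their algorithm runs in polynomial time when the optimum is large, and it repeatedly adjusts its measurements to its current estimate.

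Arulandu, Diakonikolas, Kane and Li~\cite{ADKL25} showed that much simpler data is already useful. They measure each qubit in a Pauli basis and pass the outcomes to a classical robust mean estimator. This gives a pure product state within trace distance $O(\opt\sqrt{\log(1/\opt)})+\eps$ of $\rho$, with no adaptivity. They also show that adaptivity is indispensable for \emph{mixed} product states, if the measurements are single-qubit and projective. No such obstruction is given for pure states.

Two possibilities are therefore left open. The logarithmic loss might be inherent, since it is necessary for efficient Statistical Query algorithms in the classical problem to which they reduce~\cite{DKS22}. Alternatively, better post-processing might remove the loss entirely and achieve $\opt+\eps$.

\paragraph{Summary of Contributions}
We show that neither is the case. The logarithm can be removed in polynomial time, but a factor of $(1+\sqrt2)/2$ remains for information-theoretic reasons. As $\opt\to0$, this factor is exact. We also find the exact second-order loss in fidelity, and the fidelity below which non-adaptive local measurements give no guarantee at all.

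\subsection{Our Results}\label{ssec:results}

\subsubsection{The Optimal Error}

Our main question is the following.
\begin{center}
\emph{What is the smallest error achievable in agnostic tomography of pure product states\\ from polynomially many non-adaptive local measurements?}
\end{center}

\paragraph{Formal Setup}
Let $\Pi_n$ be the set of pure product states on $n$ qubits. For the unknown state $\rho$ and a unit vector $\psi$, write
\[
D(\psi)=\tfrac12\bigl\|\proj\psi-\rho\bigr\|_1,\qquad F(\psi)=\bra\psi\rho\ket\psi .
\]
The best trace distance and the best infidelity are
\[
\opt=\min_{\psi\in\Pi_n}D(\psi),\qquad \optI=\min_{\psi\in\Pi_n}\bigl(1-F(\psi)\bigr).
\]
They satisfy $\optI\le\opt\le\sqrt{\optI}$. Throughout, $\Cs=(1+\sqrt2)/2$.

\begin{definition}[Non-Adaptive Algorithms of Bounded Entanglement Depth]\label{def:model}
A vector is \emph{$d$-producible} if it is a tensor product over some partition of the qubits into blocks of size at most $d$. A POVM has \emph{entanglement depth $d$} if each of its effects is a sum of operators $\proj\psi$ with $\psi$ a $d$-producible vector, not necessarily normalized. The partition may differ from term to term.

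A \emph{non-adaptive algorithm of depth $d$} chooses $N$ such POVMs in advance, possibly at random. It applies each to its own copy of $\rho$ and processes the outcomes arbitrarily.
\end{definition}

Depth $1$ includes all single-qubit POVMs, and even allows adaptivity among the qubits of one copy. Our algorithms need only \emph{random Pauli measurements}, in which each qubit is measured in an independent, uniformly random basis among $X$, $Y$ and $Z$.

Our first main result is the following (see Theorem~\ref{thm:lb} for explicit parameters).

\begin{theorem}[Lower Bound for Non-Adaptive Algorithms]\label{thm:lb-intro}
Fix $\eta\in(0,1/2]$ and $\gamma>0$, and let $n/(d\log n)$ be sufficiently large. Consider a non-adaptive algorithm of depth $d$ that outputs a pure state $\hat\psi$. Suppose that for every $\rho$ with $\opt\le\eta$, with probability at least $2/3$,
\[
D(\hat\psi)\le(\Cs-\gamma)\,\eta\qquad\text{or}\qquad 1-F(\hat\psi)\le\eta+(\tfrac14-\gamma)\,\eta^2 .
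\]
Then the algorithm uses $\exp\bigl(\Omega_{\eta,\gamma}((n/(d\log n))^{1/3})\bigr)$ copies.
\end{theorem}

Our second main result shows that both constants are optimal, and that one efficient algorithm attains them simultaneously.

\begin{theorem}[Efficient Learner with Optimal Error]\label{thm:alg}
For every $\gamma>0$ there is $c>0$ and an algorithm with the following guarantee. Given $\eps\in(0,1/2)$, it makes random Pauli measurements on $(n/\eps)^{O_\gamma(1)}$ copies of $\rho$ and runs in time $(n/\eps)^{O_\gamma(1)}$. If $\optI\le c$, then with probability at least $2/3$ it outputs $\hat\psi\in\Pi_n$ with
\[
D(\hat\psi)\le(\Cs+\gamma)\,\opt+\eps\qquad\text{and}\qquad 1-F(\hat\psi)\le\optI+(\tfrac14+\gamma)\,\optI^2+\eps .
\]
The algorithm is given neither $\opt$ nor $\optI$.
\end{theorem}

\paragraph{Discussion}
Theorem~\ref{thm:alg} replaces the factor $O(\sqrt{\log(1/\opt)})$ of~\cite{ADKL25} by the best possible constant. It uses more copies than the $\widetilde O(n/\eps^2)$ needed there.

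Both restrictions in Theorem~\ref{thm:lb-intro} matter. With adaptivity, infidelity $\optI+\eps$ is achievable~\cite{BBK25}. With depth $d=n$, it is achievable non-adaptively from polynomially many copies, by applying global Clifford shadows~\cite{HKP20} to a net of $\Pi_n$. Theorem~\ref{thm:lb-intro} shows that any non-adaptive method with this guarantee and polynomially many copies must have depth $\Omega(n/\log^4 n)$.

The exponent $1/3$ is also optimal for the fidelity statement at depth $1$. For fixed $\eps$, random Pauli measurements on $\exp(O(n^{1/3}))$ copies give infidelity $\optI+\eps$ (Proposition~\ref{prop:exponent}).

\subsubsection{The Breakdown Point}

An open problem in~\cite{ADKL25} asks whether their results extend to large values of $\opt$. For their non-adaptive pure-state result, there is a sharp threshold.

\begin{theorem}[Breakdown at Fidelity $1/2$]\label{thm:breakdown}
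Fix $\gamma\in(0,1/2)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $n/(d\log n)$ be sufficiently large. Suppose that, whenever $\optI\le1/2+\gamma$, a non-adaptive algorithm of depth $d$ outputs $\hat\psi\in\Pi_n$ with $F(\hat\psi)\ge\gamma$ with probability at least $2/3$. Then it uses $\exp\bigl(\Omega_\gamma((n/(d\log n))^{1/3})\bigr)$ copies.
\item There is a computationally inefficient algorithm that makes random Pauli measurements on $O_\gamma(n\log n)$ copies of an arbitrary $\rho$ and, with probability at least $2/3$, outputs $\hat\psi\in\Pi_n$ with $1-F(\hat\psi)\le2\,\optI+\gamma$.
\end{enumerate}
\end{theorem}

\subsection{Our Techniques}\label{ssec:techniques}

\subsubsection{Decoy States: Proof of Theorem~\ref{thm:lb-intro}}

Let $u$ be a random pure product state. We construct a state $\tau^+$ close to $\proj u$, and a decoy $\tau^-$ that has small overlap with \emph{every} pure state. A measurement of low depth that is chosen without knowledge of $u$ cannot tell them apart. Both states are mixtures of slightly depolarized versions of $u$.

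Mixing over a common bias in a random product basis is the idea behind the mixed-state lower bound of~\cite{ADKL25}. We need one of the mixtures to concentrate at bias zero, and we need to handle entangled measurements. For the first, we extrapolate to zero from quadratically spaced nodes, as in dual polynomials for OR~\cite{Spa08,BT13}. For the second, we continue the outcome distribution to complex values of the bias, in the spirit of work on population recovery~\cite{DOS17,PSW17}. A convexity argument then reduces each entangled block to a single qubit.

We now attach one more qubit and consider
\[
\rho_\pm=(1-\eta)\,\proj{\phi_\pm}\otimes\tau^+\;+\;\eta\,\proj{\mp}\otimes\tau^-,\qquad \ket{\phi_\pm}\approx\ket0\pm\tfrac\eta2\ket1 ,
\]
where $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. The first qubit has the same marginal under both signs. The sign could be read by conditioning on $\tau^+$ versus $\tau^-$, but the learner cannot do this. It therefore misses an amplitude $\eta/2$, and its trace distance is at least about
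\[
\lambda_{\max}\begin{pmatrix}\eta&\eta/2\\ \eta/2&0\end{pmatrix}=\Cs\,\eta .
\]

\subsubsection{Filtering a State after Measuring It: Proof of Theorem~\ref{thm:alg}}

As in~\cite{BBK25}, we rotate the current estimate to $\ket\vac=\ket{0^n}$ and move along the vector $g_i=\bra{e_i}\rho\ket\vac$, where $e_i$ is the $i$-th string of weight one. Measuring $g_i$ requires projecting all other qubits onto $\ket0$. Our lower bound shows that non-adaptive local data cannot reproduce this projection.

We use a partial projection instead. Let $a_v$ be the collective lowering operator in a direction $v\in\C^n$. The contraction $I-h\,a_v^\dagger a_v$ fixes $\ket\vac$ and damps excitations along $v$. We apply it repeatedly along the direction of largest excitation, in analogy with the classical filter~\cite{DKK16}. Up to a scalar and a negligible error, each step is an average of \emph{product} unitaries; this is a discrete Hubbard--Stratonovich transformation~\cite{Hub59}. The whole filter thus becomes a short random walk, whose effect can be estimated from Pauli data collected beforehand.

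Filtering determines $g$ outside a subspace of constant dimension, as in optimal-error algorithms for Huber contamination~\cite{DKK18}. Inside this subspace we use a second estimator. Its bias comes essentially from a contraction between two orthogonal subspaces, and such an operator has numerical radius at most $1/2$. This matches the amplitude $\eta/2$ in the lower bound. A Schur complement calculation turns it into the ratio $\Cs$.

\subsection{Discussion and Open Problems}

Our bounds are sharp for small error and at the breakdown point. We do not know the optimal error in between, or whether Theorem~\ref{thm:breakdown}(b) can be achieved in polynomial time. It is also open whether a ratio close to $\Cs$ can be achieved efficiently with $\widetilde O(n)$ copies for constant $\eps$.

\subsection{Related Work}

\paragraph{Agnostic Tomography}
The works closest to ours are~\cite{ADKL25,BBK25}, discussed above. Bao, Helsen and Nguyen~\cite{BHN26} give a fixed-parameter algorithm for the closest product state. Arulandu, Chen, Chen, Li and Ma~\cite{ACC26} connect agnostic tomography of bosonic Gaussian states with robust statistics, and separate Gaussian from non-Gaussian measurements for that task. We are not aware of an earlier lower bound on the approximation ratio of non-adaptive local measurements for pure product states.

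\paragraph{Adaptivity}
Exponential advantages from adaptivity are known for state certification~\cite{GHO25}, for shadow tomography with two-copy measurements~\cite{CGZ24}, and for learning certain structured families of states~\cite{GQZ26}. In our problem, non-adaptive measurements succeed up to a precise accuracy and fail beyond it.

\subsection{Organization}
Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:lb} proves Theorem~\ref{thm:lb-intro}, Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}, and Section~\ref{sec:breakdown} proves Theorem~\ref{thm:breakdown}. Section~\ref{sec:exponent} shows that the exponent $1/3$ is tight for fidelity.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Implied constants are universal unless a subscript indicates otherwise. Running times count arithmetic operations on real numbers. We write POVMs as finite sums; for continuous POVMs, replace sums by integrals.

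The operator $\proj\psi-\rho$ is traceless and has at most one positive eigenvalue. Hence
\begin{equation}\label{eq:D}
D(\psi)=\lambda_{\max}\bigl(\proj\psi-\rho\bigr).
\end{equation}
We also use $1-F(\psi)\le D(\psi)\le\sqrt{1-F(\psi)}$. For $\sigma\succeq0$, the Cauchy--Schwarz inequality reads $|\tr(\sigma A^\dagger A')|^2\le\tr(\sigma A^\dagger A)\tr(\sigma A'^\dagger A')$. Discretizing each qubit gives a $\gamma$-net of $\Pi_n$ in trace distance, of size $(n/\gamma)^{O(n)}$, for any $\gamma\le1/2$.

\paragraph{Snapshots}
A random Pauli measurement of one copy yields a \emph{snapshot} $(s_1,\dots,s_n)$. Here $s_i\in\R^3$ is the unit Bloch vector of the eigenstate observed on qubit $i$. Let $\vec\sigma=(X,Y,Z)$ and $\hat\rho_i=(I+3s_i\cdot\vec\sigma)/2$. Then~\cite{HKP20}
\begin{equation}\label{eq:shadow}
\E\Bigl[\bigotimes_i\hat\rho_i\Bigr]=\rho,\qquad\|\hat\rho_i\|_1=3 .
\end{equation}
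To work in another product basis, we rotate each $s_i$ in post-processing. This preserves $\|s_i\|=1$, and~\eqref{eq:shadow} holds for the rotated state.

\paragraph{Robust Statistics}
We use one classical result, and only for initialization.

\begin{fact}[\cite{DKK17,SCV18}]\label{fact:robust}
There is a polynomial-time algorithm with the following guarantee for all sufficiently small $x>0$. It receives $x$ and $\mathrm{poly}(m,1/x)$ samples from a distribution within total variation distance $x$ of a distribution on $\R^m$ with mean $\mu$ and covariance at most $3I$. With probability at least $0.8$, it returns a vector within $O(\sqrt x)$ of $\mu$.
\end{fact}

\section{Lower Bound for Non-Adaptive Measurements}\label{sec:lb}

In this section we prove the following detailed form of Theorem~\ref{thm:lb-intro}. For a sufficiently small universal constant $c_0>0$, define
\begin{equation}\label{eq:k}
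k=k(n,d,\xi)=\Bigl\lfloor c_0\Bigl(\frac{\xi^2\,n}{d\,\ln n\,\ln^2(1/\xi)}\Bigr)^{1/3}\Bigr\rfloor .
\end{equation}

\begin{theorem}\label{thm:lb}
Let $n\ge3$ and $\eta,\xi\in(0,1/2]$, and suppose $k\ge1$. Consider a non-adaptive algorithm of depth $d$ that uses at most $2^k/10$ copies and outputs a pure state $\hat\psi$. There is an $n$-qubit state with $\opt\le\eta+\xi$ on which, with probability at least $0.45$,
\[
D(\hat\psi)\ge\Cs\,\eta-\xi\qquad\text{and}\qquad 1-F(\hat\psi)\ge\eta+\eta^2/4-\xi .
\]
\end{theorem}

Theorem~\ref{thm:lb-intro} follows by taking $\xi=\min(\gamma,1)\eta^2/4$ and using $\eta-\xi$ in place of $\eta$.

\subsection{Outcome Distributions at Complex Bias}

Let $u_1,\dots,u_m$ be independent Haar-random qubit states, and let $u=\bigotimes_iu_i$. For $s\in\C\setminus\{-1\}$, define
\[
\omega_u(s)=\bigotimes_{i=1}^m\frac{\proj{u_i}+s\,\proj{u_i^\perp}}{1+s}.
\]
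For $s\in[0,1]$ this is a state of operator norm $(1+s)^{-m}$. For complex $s$, its trace norm can be as large as $e^{\Omega(m|s|)}$. The next lemma shows that after a measurement of low depth, the exponent is nearly quadratic in $|s|$.

\begin{lemma}\label{lem:complex}
Let $\psi$ be a $d$-producible unit vector on $m$ qubits, and let $0<|s|=r\le1/(2d)$. Then
\[
\E_u\bigl|\bra\psi\omega_u(s)\ket\psi\bigr|\le2^{-m}\exp\bigl(mdr^2(6+\ln(1/r))\bigr).
\]
\end{lemma}

\begin{proof}
Both sides factor over the blocks of $\psi$, so we may assume $m\le d$. Put $w=ms$, so that $|w|\le1/2$. For $x\in\{0,1\}^m$, let $u^x$ be obtained from $u$ by replacing $u_i$ with $u_i^\perp$ wherever $x_i=1$. Let $P_x=2^m|\ip\psi{u^x}|^2$. Then $\E P_x=1$, and
\[
2^m\bra\psi\omega_u(s)\ket\psi=(1+s)^{-m}\sum_xs^{|x|}P_x .
\]
The terms with $|x|\ge2$ have total expected modulus $(1+r)^m-1-mr\le|w|^2$. The remaining terms can be written as an average:
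\[
P_{\vac}+s\sum_jP_{e_j}=\frac1m\sum_j\bigl(P_{\vac}+wP_{e_j}\bigr).
\]

Fix $j$ and condition on all $u_i$ with $i\ne j$. Contracting $\psi$ with these vectors leaves a fixed vector in $\C^2$. Since $u_j$ is Haar-random, $(P_{\vac},P_{e_j})=A\cdot(y,1-y)$, where $y$ is uniform on $[0,1]$ and independent of $A\ge0$. Also $\E A=2$. For $y>0$ and $z\in\C$,
\[
|y+z|\le y+\re z+\min\bigl\{|z|^2/(2y),\,2|z|\bigr\}.
\]
The first bound follows from $|y+z|\le(|y+z|^2+y^2)/(2y)$, and the second from the triangle inequality. Take $z=w(1-y)$, and split the integral at $y=|w|$. This gives
\[
\E|P_{\vac}+wP_{e_j}|=2\int_0^1|y+w(1-y)|\,dy\le1+\re w+|w|^2\bigl(4+\ln(1/|w|)\bigr).
\]
Consequently,
\[
\E\Bigl|\sum_xs^{|x|}P_x\Bigr|\le\exp\bigl(\re w+|w|^2(5+\ln(1/|w|))\bigr).
\]
Since $|\log(1+s)-s|\le r^2$, we have $|1+s|^{-m}\le\exp(-\re w+|w|^2)$. Multiplying the two bounds cancels the linear term. To finish, use $|w|^2\le mdr^2$ and $|w|\ge r$.
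\end{proof}

\subsection{Construction of the Decoy}

\begin{proposition}[Decoy States]\label{prop:decoy}
Let $n\ge3$, $m\in\{n-1,n\}$ and $\xi\in(0,1/2]$, and suppose $k\ge1$ in~\eqref{eq:k}. There are $m$-qubit states $\tau_u^+$ and $\tau_u^-$, depending on $u$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\|\tau_u^+-\proj u\|\le\xi$ and $\|\tau_u^-\|\le\xi$ for every $u$;
\item $\E_u\sum_y|\tr(M_y(\tau_u^+-\tau_u^-))|\le2^{-k}$ for every POVM $\{M_y\}$ of depth $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Define nodes and a radius by
\[
s_0=\frac{2\ln(1/\xi)}m,\qquad s_j=\frac{8s_0j^2}\xi\quad(1\le j\le k),\qquad r=4s_k=\frac{64k^2\ln(1/\xi)}{\xi m}.
\]
We have $r\ge1/m$. For small enough $c_0$, the choice of $k$ gives $k\le m/d$ and
\begin{equation}\label{eq:radius}
mdr^2(6+\ln m)\le k/3 .
\end{equation}
In particular $(dr)^2\le dk/(18m)\le1/18$, so $r\le1/(2d)$.

Let $\ell_j=\prod_{i\ne j}s_i/(s_i-s_j)$, for $0\le j\le k$, be the Lagrange weights for extrapolating from these nodes to $0$. They sum to $1$, and $\ell_0>0$. For $j\ge1$,
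\[
|\ell_j|=\frac{s_0}{s_j-s_0}\prod_{\substack{1\le i\le k\\i\ne j}}\frac{i^2}{|i^2-j^2|}
=\frac{s_0}{s_j-s_0}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac{4s_0}{s_j}=\frac\xi{2j^2}.
\]
Thus $L=\sum_{\ell_j>0}\ell_j=1+\sum_{\ell_j<0}|\ell_j|$ lies in $[1,1+\xi]$. Define
\[
\tau_u^+=\frac1L\Bigl(\omega_u(0)+\sum_{\ell_j<0}|\ell_j|\,\omega_u(s_j)\Bigr),\qquad
\tau_u^-=\frac1L\sum_{\ell_j>0}\ell_j\,\omega_u(s_j).
\]
The first mixture puts weight at least $1-\xi$ on $\omega_u(0)=\proj u$. Every component of the second has norm at most $(1+s_0)^{-m}\le e^{-ms_0/2}=\xi$. This proves (i).

For (ii), fix a $d$-producible unit vector $\psi$. The function $f(s)=\bra\psi\omega_u(s)\ket\psi$ is holomorphic on $|s|<1$. By the residue theorem,
\[
L\,\bra\psi(\tau_u^+-\tau_u^-)\ket\psi=f(0)-\sum_{j=0}^k\ell_jf(s_j)
=\frac1{2\pi i}\oint_{|s|=r}\frac{f(s)}s\prod_{j=0}^k\frac{s_j}{s_j-s}\,ds .
\]
Each factor of the product has modulus at most $1/3$ on the contour. Lemma~\ref{lem:complex} and~\eqref{eq:radius} now give
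\[
\E_u\bigl|\bra\psi(\tau_u^+-\tau_u^-)\ket\psi\bigr|\le3^{-k}\,2^{-m}e^{k/3}\le2^{-m-k}.
\]
Decompose all effects $M_y$ into rank-one $d$-producible terms. Their traces sum to $2^m$, so the triangle inequality gives (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

We use the two-point method in the following form.

\begin{lemma}\label{lem:lecam}
Let $\rho_{u,+}$ and $\rho_{u,-}$ be states indexed by a random $u$. Suppose that for every POVM of depth $d$, the expected total variation distance between their outcome distributions is at most $2^{-k}$. Suppose also that, for each $u$, every possible output is declared \emph{bad} for at least one of the two states. Then every non-adaptive algorithm of depth $d$ using at most $2^k/10$ copies has a bad output with probability at least $0.45$ on some $\rho_{u,\pm}$.
\end{lemma}

\begin{proof}
Given $u$ and the chosen measurements, the outcomes on different copies are independent. The measurements are independent of $u$. By subadditivity, the total variation distance $\Delta_u$ between the two output distributions therefore satisfies $\E_u\Delta_u\le0.1$. For each $u$, the two probabilities of a bad output sum to at least $1-\Delta_u$. Now average over $u$ and the sign.
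\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Choose $p\in(0,1/2]$ with $2p(1-p)=\eta$, so that $p\ge\eta/2$. Let $\ket{v_\pm}=(1-p)\ket0\pm p\ket1$, which has squared norm $1-\eta$. Apply Proposition~\ref{prop:decoy} with $m=n-1$, and set
\[
\rho_{u,\pm}=\proj{v_\pm}\otimes\tau_u^+\;+\;\eta\,\proj\mp\otimes\tau_u^- .
\]
Since $\proj{v_+}-\proj{v_-}=\eta X$ and $X=\proj+-\proj-$,
\[
\rho_{u,+}-\rho_{u,-}=\eta\,\bigl(\proj+-\proj-\bigr)\otimes(\tau_u^+-\tau_u^-).
\]
Fixing the first qubit to $\ket+$ or to $\ket-$ turns a POVM of depth $d$ into a POVM of depth $d$ on the remaining qubits. By Proposition~\ref{prop:decoy}(ii), the expected total variation distance on one copy is at most $\eta2^{-k}$.

Let $V_\pm=v_\pm\otimes u$. Proposition~\ref{prop:decoy}(i) gives
\begin{equation}\label{eq:rankone}
\bigl\|\rho_{u,\pm}-\proj{V_\pm}\bigr\|\le(1-\eta)\xi+\eta\xi=\xi .
\end{equation}
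Applying~\eqref{eq:D} to the product state $V_\pm/\|V_\pm\|$ shows that $\opt\le\eta+\xi$.

For every unit vector $\psi$,
\[
\frac{|\ip\psi{V_+}|^2+|\ip\psi{V_-}|^2}2=(1-p)^2|\ip\psi{0,u}|^2+p^2|\ip\psi{1,u}|^2\le(1-p)^2=1-\eta-p^2 .
\]
Call $\psi$ bad for $\rho_{u,\pm}$ if $|\ip\psi{V_\pm}|^2\le1-\eta-p^2$. Every $\psi$ is bad for at least one sign, so Lemma~\ref{lem:lecam} applies.

It remains to bound the error of a bad $\psi$. By~\eqref{eq:rankone}, $1-F(\psi)\ge\eta+p^2-\xi\ge\eta+\eta^2/4-\xi$. On the span of $\psi$ and $V_\pm$, the operator $\proj\psi-\proj{V_\pm}$ has trace $\eta$ and determinant $|\ip\psi{V_\pm}|^2-(1-\eta)\le-p^2$. By~\eqref{eq:D} and~\eqref{eq:rankone},
\[
D(\psi)\ge\frac{\eta+\sqrt{\eta^2+4p^2}}2-\xi\ge\Cs\,\eta-\xi .\qedhere
\]
\end{proof}

\section{An Efficient Learner with Optimal Error}\label{sec:alg}

This section proves Theorem~\ref{thm:alg}.

\subsection{Setup}

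We work in a product basis in which the current estimate is $\ket\vac$. For $z\in\C^n$, write $\ket z=\sum_iz_i\ket{e_i}$. Let $Q=I-\proj\vac$, and decompose
\begin{equation}\label{eq:blocks}
\rho\ket\vac=(1-\eta)\ket\vac+\ket g+\ket\chi,\qquad B=Q\rho Q .
\end{equation}
Here $g\in\C^n$, and $\chi$ is supported on strings of weight at least two. In this section, $\eta$ denotes the infidelity of the current estimate. We have $B\succeq0$ and $\tr B=\eta$. Since $\rho^2\preceq\rho$, we also have $\|g\|^2+\|\chi\|^2\le\eta$.

Let $\sigma_i=\ket0\bra1$ act on qubit $i$. For $v\in\C^n$, define
\[
a_v=\sum_i\bar v_i\sigma_i,\qquad H_v=a_v^\dagger a_v,\qquad N_v=\sum_i|v_i|^2\sigma_i^\dagger\sigma_i .
\]
For unit $v$, we have $0\preceq H_v\preceq nI$, $0\preceq N_v\preceq I$, and
\begin{equation}\label{eq:comm}
a_va_v^\dagger=H_v+I-2N_v\preceq H_v+I .
\end{equation}
Moreover, $a_v\ket\vac=0$, $\bra\vac a_v=\bra v$ and $a_v\ket z=\ip vz\ket\vac$. The operator $H_v$ preserves Hamming weight and acts as $vv^\dagger$ on the weight-one subspace.

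\subsection{Simulating Filters from Snapshots}

A \emph{filter step} of size $h$ is an operator $I-hH_v$, with $v$ a unit vector. The point of the next lemma is that the range of the estimator does not depend on $n$.

\begin{lemma}\label{lem:simulate}
There is a universal constant $C_1$ with the following property. Let $T\ge1$, $\zeta\in(0,1/2)$ and $0<h\le\zeta e^{-C_1T}/n^2$. Let $\mathcal O$ be a given product, in any order, of at most $T/h$ filter steps of size $h$ and $q$ single-qubit operators of norm at most $1$. A randomized procedure, running in time $\mathrm{poly}(n,q,T/h)$, maps one snapshot to a number $\mathcal Y$ with
\[
|\E\mathcal Y-\tr(\rho\,\mathcal O)|\le\zeta,\qquad|\mathcal Y|\le3^q(e^T/\zeta)^{C_1T}.
\]
\end{lemma}

\begin{proof}
For a unit vector $v$, define two independent random product unitaries. The first is
\[
G_v=\exp\bigl(\sqrt h\,(\theta a_v^\dagger-\bar\theta a_v)\bigr),\qquad\theta\text{ uniform in }\{\pm1,\pm i\}.
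\]
The second, $S_v$, equals the Pauli operator $Z_i$ with probability $h|v_i|^2/2$ for each $i$, and equals $I$ otherwise.

The exponent of $G_v$ has norm at most $\sqrt{hn}$. Its odd powers have mean zero, and $\E\theta^2=0$. By~\eqref{eq:comm},
\[
\E G_v=I-h\bigl(H_v+\tfrac12I-N_v\bigr)+O(h^2n^2),\qquad\E S_v=I-hN_v .
\]
Hence $e^{h/2}\,\E[S_vG_v]=I-hH_v+O(h^2n^2)$ in operator norm.

Let $v_1,\dots,v_m$ be the directions of the filter steps in $\mathcal O$. Replace each step by an independent copy of the corresponding $S_vG_v$. The result is a random tensor product $U=\bigotimes_iU_i$ of contractions. Telescoping gives
\begin{equation}\label{eq:telescope}
\bigl\|\mathcal O-e^{mh/2}\,\E U\bigr\|=O\bigl(Te^{T/2}hn^2\bigr)\le\zeta/2 .
\end{equation}

We next show that $U$ is usually close to the identity. Let $U'=\bigotimes_iU_i'$ be the product of the $G$ factors alone, so that $U_i'\in SU(2)$. Put $R^2=\sum_i\|U_i'-I\|_F^2$. The factor of $G_v$ on qubit $i$ equals $\cos(\sqrt h|v_i|)I$ plus $\sin(\sqrt h|v_i|)$ times a unitary of mean zero. Therefore
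\[
\E R^2=4\sum_i\Bigl(1-\prod_j\cos(\sqrt h\,|v_{j,i}|)\Bigr)\le2T .
\]
By unitary invariance of the Frobenius norm, changing one phase $\theta$ changes $R$ by at most $\sqrt{8h}$. McDiarmid's inequality yields
\[
\Pr\bigl[R>\sqrt{2T}+x\bigr]\le e^{-x^2/(4T)}.
\]
Let $J$ be the number of $S$ factors different from $I$. Then $\Pr[J\ge x]\le2^{-x}\,\E2^J\le2^{-x}e^{T/2}$. So for a universal constant $C_2$, the event
\[
\mathcal G=\bigl\{R^2+J\le C_2T\,(T+\ln(1/\zeta))\bigr\}
\]
fails with probability at most $\zeta e^{-T/2}/2$.

The procedure samples $U$ and returns
\[
\mathcal Y=e^{mh/2}\,\mathbf 1_{\mathcal G}\prod_i\tr(\hat\rho_iU_i).
\]
Given the internal randomness, the product has mean $\tr(\rho U)$ by~\eqref{eq:shadow}, and $|\tr(\rho U)|\le1$. Truncation to $\mathcal G$ therefore adds at most $\zeta/2$ to the bias in~\eqref{eq:telescope}.

To bound $\mathcal Y$, write $U_i'=\cos\varphi\,I+i\sin\varphi\,(w\cdot\vec\sigma)$ with $w\in\R^3$ a unit vector. Then
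\[
|\tr(\hat\rho_iU_i')|^2=\cos^2\varphi+9(w\cdot s_i)^2\sin^2\varphi\le1+8\sin^2\varphi\le1+4\|U_i'-I\|_F^2 .
\]
We have $U_i=U_i'$ on all but at most $J+q$ qubits, and $|\tr(\hat\rho_iU_i)|\le3$ on every qubit. Thus $|\mathcal Y|\le e^{T/2}\,3^{J+q}e^{2R^2}\mathbf 1_{\mathcal G}$, which gives the claim.
\end{proof}

The lemma also applies to exponentials. Let $H=\sum_{l=1}^rH_{x_l}$ with unit vectors $x_l$. Let $t$ and $1/h$ be positive integers with $rt\le T$, where $h$ is as in the lemma. A second-order expansion of one step, followed by telescoping, gives
\begin{equation}\label{eq:trotter}
\Bigl\|e^{-tH}-\Bigl(\prod_{l=1}^r(I-hH_{x_l})\Bigr)^{t/h}\Bigr\|=O(thr^2n^2)\le\zeta .
\end{equation}
So $\mathcal O$ may contain a factor $e^{-tH}$ in place of its filter steps, at the cost of doubling the bias.

\subsection{Estimating the Vector $g$}

\begin{proposition}\label{prop:gradient}
Let $\gamma,\delta\in(0,1/2)$. Algorithm~\ref{alg:gradient} uses $(n/\delta)^{O_\gamma(1)}$ snapshots and time. With probability at least $1-\delta$, its output has the form $\hat g=g+b+e$, where $\|e\|\le\gamma\eta+\delta$ and, for some $\beta\in[0,\eta]$,
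\begin{equation}\label{eq:b}
\|b\|\le\frac{\eta-\beta}2,\qquad\bra bB\ket b\le\beta\|b\|^2 .
\end{equation}
\end{proposition}

The bound $\|b\|\le\eta/2$ suffices for fidelity. The tradeoff with $\beta$ is used for trace distance.

\begin{algo}[Estimating $g$]\label{alg:gradient}
Set $T=\lceil16/\gamma^2\rceil$, $\kappa=\gamma/4$, $t=\lceil\kappa^{-4}\rceil$, $\delta'=(\delta/10)^2$ and $\zeta=\delta'/(4n)$. Let $1/h$ be the least integer for which Lemma~\ref{lem:simulate} applies with $2Tt$ in place of $T$. Every estimate below is computed to error $\delta'$ in norm, from unused snapshots.
\begin{enumerate}[leftmargin=*]
\item Set $W_0=I$ on $n$ qubits and $M_0=I$ on $\C^n$. For $j=0,\dots,T/h-1$:
\begin{enumerate}
\item Let $\Gamma_j$ be the $n\times n$ matrix defined by $v^\dagger\Gamma_jv=\tr(W_j\rho W_j^\dagger H_v)$. Compute a Hermitian estimate $\hat\Gamma_j$ and a top unit eigenvector $v_j$ of $\hat\Gamma_j$.
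\item Set $W_{j+1}=(I-hH_{v_j})W_j$, stored as a list of steps, and $M_{j+1}=(I-hv_jv_j^\dagger)M_j$.
\end{enumerate}
\item Choose $j$ minimizing $\lambda_{\max}(\hat\Gamma_j)$. Put $W=W_j$ and $M=M_j$. Compute an estimate $\hat\mu$ of the vector $\mu_i=\tr(W\rho W^\dagger\sigma_i)$.
\item Let $V$ be the span of the right singular vectors of $M$ with singular value below $1/2$, and let $P_V$ project onto $V$. Let $M^\sharp$ be the pseudoinverse of $M(I-P_V)$.
\item Let $H=\sum_lH_{x_l}$ for an orthonormal basis $\{x_l\}$ of $V$. Compute an estimate $\hat\nu$ of the vector $\nu_i=\tr(\rho\,e^{-tH}\sigma_i)$.
\item Return $\hat g=M^\sharp\hat\mu+P_V\hat\nu$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Proposition~\ref{prop:gradient}]
\emph{Complexity.} The matrix $M$ is a contraction with $\det M\ge(1-h)^{T/h}\ge4^{-T}$. Hence $\dim V\le2T$. Every entry of $\Gamma_j$, $\mu$ and $\nu$ is thus covered by Lemma~\ref{lem:simulate} and~\eqref{eq:trotter}, with $q\le2$ and bias at most $\delta'/(2n)$. The number of entries and the range of each estimator are $(n/\delta)^{O_\gamma(1)}$. By Hoeffding's inequality, $(n/\delta)^{O_\gamma(1)}$ snapshots make all entries accurate to $\delta'/n$, except with probability $\delta$. Since each estimate uses unused snapshots, it may depend on the earlier ones. We condition on this event.

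\medskip\noindent
\emph{The filter.} Let $\rho_j=W_j\rho W_j^\dagger$. Since $(I-hH_v)^2\preceq I-hH_v$,
\[
\tr\rho_{j+1}\le\tr\rho_j-h\,v_j^\dagger\Gamma_jv_j\le\tr\rho_j-h\bigl(\|\Gamma_j\|-2\delta'\bigr).
\]
Every filter step fixes $\ket\vac$, so $\tr\rho_j\ge\bra\vac\rho_j\ket\vac=1-\eta$. Summing over $j$ shows that some $\Gamma_j$ has norm at most $\eta/T+2\delta'$. The selected index therefore satisfies $\|\Gamma_j\|\le\eta/T+4\delta'$.

\medskip\noindent
\emph{Directions outside $V$.} Put $\rho'=W\rho W^\dagger$, and note that $\tr(\rho'Q)\le\eta$. Let $v$ be a unit vector, and write $a_v=\ket\vac\bra v+Qa_v$. The operator $W$ preserves Hamming weight and acts as $M$ in weight one, so $\bra v\rho'\ket\vac=v^\dagger Mg$. Since $v^\dagger\mu=\tr(\rho'a_v)$, Cauchy--Schwarz gives
\[
|v^\dagger(\mu-Mg)|=|\tr(\rho'Qa_v)|\le\sqrt{\tr(\rho'Q)\tr(\rho'H_v)}\le\frac\eta{\sqrt T}+2\sqrt{\delta'} .
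\]
We have $M^\sharp M=I-P_V$ and $\|M^\sharp\|\le2$. Hence
\begin{equation}\label{eq:outside}
\|M^\sharp\hat\mu-(I-P_V)g\|\le\gamma\eta/2+\delta/2 .
\end{equation}

\medskip\noindent
\emph{Directions inside $V$.} Fix a unit vector $v\in V$, and let $A=e^{-tH}a_v$. Then $A=\ket\vac\bra v+QAQ$, so
\[
v^\dagger(\nu-g)=\tr(BA).
\]
The operator $H=\sum_{i,l}(P_V)_{il}\sigma_i^\dagger\sigma_l$ does not depend on the chosen basis of $V$. In particular $H_v\preceq H$. By~\eqref{eq:comm},
\begin{equation}\label{eq:AA}
AA^\dagger\preceq e^{-2tH}(I+H)\preceq e^{-tH}\preceq I .
\end{equation}
Let $E$ be the spectral projector of $H$ for the interval $[0,\kappa^2]$. Then
\[
\|(I-E)A\|^2\le e^{-t\kappa^2}\le\kappa^2,\qquad\|EAE\|^2\le\|a_vE\|^2\le\|EHE\|\le\kappa^2 .
\]
So $\tr(BA)$ differs from $\tr(BEA(I-E))$ by at most $2\kappa\eta$.

Let $P$ project onto the subspace $\{\ket z:z\in V\}$, and put $\beta=\tr(BP)$. On this subspace $H$ is the identity. Thus $EP=0$, and $E'=I-E-P$ is a projector. The range of $AP$ lies in the span of $\ket\vac$, and $BE\ket\vac=0$. Hence $BEAP=0$. By Cauchy--Schwarz and~\eqref{eq:AA},
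\[
|\tr(BEA(I-E))|=|\tr(BEAE')|\le\sqrt{\tr(BE)\tr(BE')}\le\frac{\tr(BE)+\tr(BE')}2=\frac{\eta-\beta}2 .
\]
We conclude that $\|P_V(\nu-g)\|\le(\eta-\beta)/2+\gamma\eta/2$.

Write $P_V(\nu-g)=b+e'$ with $b\in V$, $\|b\|\le(\eta-\beta)/2$ and $\|e'\|\le\gamma\eta/2$. Since $b\in V$, we have $\bra bB\ket b\le\beta\|b\|^2$. Adding~\eqref{eq:outside} and the error in $\hat\nu$ completes the proof.
\end{proof}

\subsection{Key Geometric Lemmas}

For $z\in\C^n$, let $\pi(z)=\bigotimes_i(\ket0+z_i\ket1)/\sqrt{1+|z_i|^2}$. For $b\in\C^n$, define
\[
\Lambda(b)=\lambda_{\max}\begin{pmatrix}\eta&\bra b-\bra\chi\\ \ket b-\ket\chi&-B\end{pmatrix},
\]
where the blocks correspond to $\ket\vac$ and its orthogonal complement. The function $\Lambda$ is $1$-Lipschitz. The test vectors $\ket\vac$ and $(\ket\vac+\ket b/\|b\|)/\sqrt2$ show that
\begin{equation}\label{eq:Lambda}
\Lambda(b)\ge\max\{\eta,\|b\|\}.
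\end{equation}

\begin{lemma}\label{lem:local}
For $\|z\|\le1$,
\begin{align}
F(\pi(z))&=1-\eta+\|g\|^2-\|z-g\|^2+O\bigl(\|z\|^2(\sqrt\eta+\|z\|^2)\bigr),\label{eq:Flocal}\\
D(\pi(z))&=\Lambda(z-g)+O(\|z\|^2).\label{eq:Dlocal}
\end{align}
Moreover, if $\psi\in\Pi_n$ has infidelity $x$ and $x+\eta\le1/4$, then up to a phase $\psi=\pi(z)$ with $\|z\|^2\le4(x+\eta)$.
\end{lemma}

\begin{proof}
Write $\pi(z)=\alpha(\ket\vac+\ket z+\ket\phi)$, with $\phi$ supported on weights at least two. Then
\[
\|\phi\|^2\le e^{\|z\|^2}-1-\|z\|^2\le\|z\|^4,\qquad\alpha^2=1-\|z\|^2+O(\|z\|^4).
\]
By~\eqref{eq:blocks} and the bounds $\|\chi\|\le\sqrt\eta$ and $\|B\|\le\eta$,
\[
F(\pi(z))=\alpha^2\bigl(1-\eta+2\re\ip zg+O(\|z\|^2\sqrt\eta)\bigr).
\]
Together with $\|g\|\le\sqrt\eta$, this gives~\eqref{eq:Flocal}. In operator norm,
\[
\proj{\pi(z)}=\proj\vac+\ket z\bra\vac+\ket\vac\bra z+O(\|z\|^2).
\]
Subtracting $\rho$ and using~\eqref{eq:D} gives~\eqref{eq:Dlocal}.

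For the last claim, $1+|\ip\vac\psi|=\|\proj\vac+\proj\psi\|\ge2-x-\eta$. Hence $|\ip\vac\psi|^2\ge1-2(x+\eta)\ge1/2$. So $\psi=\pi(z)$ up to a phase, and $1+\|z\|^2\le|\ip\vac\psi|^{-2}\le1+4(x+\eta)$.
\end{proof}

The next lemma shows that the coherence $\chi$, which is absent from our hard instances, cannot increase the approximation ratio.

\begin{lemma}\label{lem:ratio}
Let $\lambda_*=\min_{b'\in\C^n}\Lambda(b')$. If $b$ satisfies~\eqref{eq:b}, then $\Lambda(b)\le\Cs\lambda_*$.
\end{lemma}

\begin{proof}
If $\eta=0$, then $b$, $\chi$ and $B$ vanish, and there is nothing to prove. Otherwise, divide $\eta,\beta,b,\chi,B$ by $\eta$. We may then assume $\eta=1$ and $0\preceq B\preceq I$, so $\lambda_*\ge1$.

Let $y=\bra\chi B\ket\chi/\|\chi\|^2\in[0,1]$, with $y=0$ if $\chi=0$. When $\chi\ne0$, compress the matrix defining $\Lambda(b')$ to the span of $\ket\vac$ and $\chi$. Since $\chi\perp\ket{b'}$, the result is $\bigl(\begin{smallmatrix}1&-\|\chi\|\\-\|\chi\|&-y\end{smallmatrix}\bigr)$ for every $b'$. Its eigenvalues are at most $\lambda_*$. So in all cases
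\begin{equation}\label{eq:chi}
\|\chi\|^2\le(\lambda_*-1)(\lambda_*+y).
\end{equation}

Put $\lambda=\Cs\lambda_*$ and $w=\ket b-\ket\chi$. By the Schur complement criterion, it suffices to show that $w^\dagger(\lambda I+B)^{-1}w\le\lambda-1$. We use two inequalities:
\[
\lambda(\lambda I+B)^{-1}\preceq I-\frac B{\lambda+1},\qquad w^\dagger Bw\ge\tfrac45\bra\chi B\ket\chi-4\bra bB\ket b .
\]
The first holds because $0\preceq B\preceq I$. The second states that the quadratic form of $B$ is nonnegative at $\ket\chi-5\ket b$. Let $K=5(\lambda+1)/4$. Using $\|w\|^2=\|b\|^2+\|\chi\|^2$ and $\lambda\ge1$, we obtain
\[
\lambda\,w^\dagger(\lambda I+B)^{-1}w\le\|b\|^2(1+2\beta)+\|\chi\|^2(1-y/K).
\]
By~\eqref{eq:b}, the first term is at most $(1-\beta)^2(1+2\beta)/4\le1/4$. By~\eqref{eq:chi}, the second term is at most
\[
(\lambda_*-1)\bigl(\lambda_*+y-y^2/K\bigr)\le(\lambda_*-1)\bigl(\lambda_*+K/4\bigr)\le(\lambda_*-1)\bigl(\Cs^2\lambda_*+\tfrac14\bigr).
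\]
For the last step, the identity $\Cs^2=\Cs+1/4$ reduces the comparison to $(11\Cs-12)\lambda_*\ge1$. This holds because $\Cs>13/11$. The same identity gives
\[
\tfrac14+(\lambda_*-1)\bigl(\Cs^2\lambda_*+\tfrac14\bigr)=\Cs^2\lambda_*^2-\Cs\lambda_*=\lambda(\lambda-1),
\]
as required.
\end{proof}

\subsection{Algorithm Description and Analysis}

It suffices to prove Theorem~\ref{thm:alg} with $O(\gamma)$ in place of $\gamma$, for $\gamma$ below a small universal constant. Choose $c_2=c_2(\gamma)\le\gamma$ so that the error term in~\eqref{eq:Flocal} is at most $\gamma\|z\|^2$ whenever $\eta\le c_2$ and $\|z\|\le3\sqrt{c_2}$. Choose $c\le\min\{c_2/4,\gamma^2\}$ sufficiently small in terms of $c_2$. We may assume $\eps\le c_2$, and we set $\delta=\gamma\eps$.

\begin{algo}[Non-adaptive learner]\label{alg:main}
All snapshots are collected at the start.
\begin{enumerate}[leftmargin=*]
\item Apply Fact~\ref{fact:robust} with $x=\sqrt c$ to the vectors $(3s_1,\dots,3s_n)\in\R^{3n}$. Replace each of the $n$ blocks of the output by a nearest unit vector. Let $\psi$ be the product state with these Bloch vectors.
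\item Repeat $\lceil2\log_2(1/\delta)\rceil+1$ times: pass to a product basis in which $\psi=\ket\vac$, run Algorithm~\ref{alg:gradient} on unused snapshots, and set $\psi\gets\pi(\hat g)$.
\item Return $\psi$.
\end{enumerate}
\end{algo}

Step 1 is essentially the pure-state algorithm of~\cite{ADKL25}, run to constant accuracy.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The complexity bounds follow from Fact~\ref{fact:robust} and Proposition~\ref{prop:gradient}.

\medskip\noindent
\emph{Initialization.} Let $\psi_*\in\Pi_n$ maximize $F$, so that $D(\psi_*)\le\sqrt c$. When the measured state is $\psi_*$, the vectors $3s_i$ are independent, have covariance at most $3I$, and have the Bloch vectors $r_i$ of $\psi_*$ as their means. Measurement does not increase trace distance, so Fact~\ref{fact:robust} applies to snapshots of $\rho$.

Normalization at most doubles the error. The unit Bloch vectors $\hat r_i$ of $\psi$ thus satisfy $\sum_i\|\hat r_i-r_i\|^2=O(\sqrt c)$. It follows that
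\[
|\ip\psi{\psi_*}|^2=\prod_i\bigl(1-\|\hat r_i-r_i\|^2/4\bigr)\ge1-O(\sqrt c).
\]
Hence $1-F(\psi)\le D(\psi)=O(c^{1/4})\le c_2$. The initialization and all calls to Algorithm~\ref{alg:gradient} succeed with probability at least $0.8-O(\delta\log(1/\delta))\ge2/3$. We condition on this event.

\medskip\noindent
\emph{Fidelity.} Consider an iteration that starts with infidelity $\eta=\optI+x\le c_2$. By Proposition~\ref{prop:gradient},
\[
\|\hat g-g\|\le(\tfrac12+\gamma)\eta+\delta .
\]
By Lemma~\ref{lem:local}, $\psi_*=\pi(z_*)$ with $\|z_*\|^2\le8c_2$. The three vectors $g$, $\hat g$ and $z_*$ therefore have norm at most $3\sqrt{c_2}$. Applying~\eqref{eq:Flocal} at $z=g$ gives $(1-\gamma)\|g\|^2\le x$, and so
\begin{equation}\label{eq:gsmall}
\|g\|^2\le2x .
\end{equation}
Next apply~\eqref{eq:Flocal} at $z_*$ and at $\hat g$, using $\|z\|^2\le2\|z-g\|^2+2\|g\|^2$. We get
\begin{align*}
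F(\psi_*)&\le1-\eta+(1+2\gamma)\|g\|^2,\\
F(\pi(\hat g))&\ge1-\eta+(1-2\gamma)\|g\|^2-(1+2\gamma)\|\hat g-g\|^2 .
\end{align*}
The new excess infidelity $x'=F(\psi_*)-F(\pi(\hat g))$ therefore satisfies
\begin{align*}
x'&\le8\gamma x+(1+2\gamma)\Bigl((1+\gamma)(\tfrac12+\gamma)^2\eta^2+(1+1/\gamma)\delta^2\Bigr)\\
&\le O(\gamma)\,x+\bigl(\tfrac14+O(\gamma)\bigr)\optI^2+O(\gamma)\,\eps^2 .
\end{align*}
The last line uses $\eta^2\le\optI^2+2\gamma x$. In particular, $\optI+x'\le c_2$, so the hypothesis persists to the next iteration. The coefficient of $x$ is $O(\gamma)\le1/2$. Iterating, both of the last two iterates have excess infidelity at most
\begin{equation}\label{eq:excess}
\bigl(\tfrac14+O(\gamma)\bigr)\optI^2+O(\gamma)\,\eps^2 .
\end{equation}
This proves the fidelity guarantee.

\medskip\noindent
\emph{Trace distance.} Consider the final iteration. Put $\Delta=\opt+\eps$, which is at most $2\gamma$. By~\eqref{eq:gsmall}, \eqref{eq:excess} and $\optI\le\opt$, each of $\eta$, $\|g\|$ and $\|\hat g\|$ is $O(\Delta)$.

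A minimizer of $D$ over $\Pi_n$ has infidelity at most $\opt$. By Lemma~\ref{lem:local}, it equals $\pi(z_\circ)$ with $\|z_\circ\|^2\le8\gamma$. By~\eqref{eq:Dlocal} and~\eqref{eq:Lambda},
\[
\|z_\circ-g\|\le\Lambda(z_\circ-g)\le\opt+O(\|z_\circ\|^2).
\]
For small $\gamma$, the last term is at most $\|z_\circ\|/2$. Hence $\|z_\circ\|=O(\Delta)$, and the same display gives $\lambda_*\le\opt+O(\Delta^2)$.

Finally, combine~\eqref{eq:Dlocal}, Proposition~\ref{prop:gradient}, Lemma~\ref{lem:ratio} and $\eta\le\lambda_*$:
\begin{align*}
D(\pi(\hat g))&\le\Lambda(b)+\gamma\eta+\delta+O(\Delta^2)\le(\Cs+\gamma)\lambda_*+\delta+O(\Delta^2)\\
&\le\bigl(\Cs+O(\gamma)\bigr)\opt+O(\gamma)\,\eps .\qedhere
\end{align*}
\end{proof}

\section{The Breakdown Point}\label{sec:breakdown}

\subsection{Proof of Theorem~\ref{thm:breakdown}(a)}

Apply Proposition~\ref{prop:decoy} with $m=n$ and $\xi=\gamma/2$. Let $u'=\bigotimes_iu_i^\perp$, which has the same distribution as $u$. Define
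\[
\rho_{u,+}=\tfrac12(\tau_u^++\tau_{u'}^-),\qquad\rho_{u,-}=\tfrac12(\tau_u^-+\tau_{u'}^+).
\]
These states are within $\xi$ in operator norm of $\frac12\proj u$ and $\frac12\proj{u'}$, respectively. So both have $\optI\le1/2+\gamma$. By Proposition~\ref{prop:decoy}(ii) and the triangle inequality, their outcome distributions under a POVM of depth $d$ have expected total variation distance at most $2^{-k}$.

Every product state $\psi$ satisfies
\[
|\ip\psi u|^2\,|\ip\psi{u'}|^2=\prod_i|\ip{\psi_i}{u_i}|^2\bigl(1-|\ip{\psi_i}{u_i}|^2\bigr)\le4^{-n}.
\]
For large $n$, it thus has fidelity at most $2^{-n}+\xi<\gamma$ with one of the two states. Lemma~\ref{lem:lecam} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:breakdown}(b)}

We replace the fidelity of a candidate $\psi$ by an upper bound that can be estimated, and that is tailored to one competitor $\alpha$.

\begin{lemma}\label{lem:test}
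Let $\gamma\in(0,1/2)$ and $\psi,\alpha\in\Pi_n$. There is an operator $W=W_{\psi,\alpha}$ such that, for every $\rho$,
\begin{equation}\label{eq:test}
F(\psi)\le\tr(\rho W)\le F(\psi)+1-F(\alpha)+2\gamma .
\end{equation}
Moreover, one snapshot yields an estimator of $\tr(\rho W)$ with bias at most $\gamma$ and modulus $O_\gamma(1)$.
\end{lemma}

\begin{proof}
Work in a basis where $\psi=\ket\vac$. We construct $W$ with
\[
0\preceq W\preceq I,\qquad W\ket\vac=\ket\vac,\qquad\|WQ\alpha\|\le\gamma .
\]
Let $p_i=|\ip1{\alpha_i}|^2$, $S=\{i:p_i>1/2\}$ and $q=\lceil2\log_2(1/\gamma)\rceil$. If $|S|\ge q$, let $W$ project $q$ of the qubits in $S$ onto $\ket0$. Then $\|WQ\alpha\|=\|QW\alpha\|\le2^{-q/2}\le\gamma$.

Otherwise, write $\alpha=\alpha_S\otimes\pi(z)$, where $z$ is indexed by the qubits outside $S$ and $|z_i|\le1$. If $z=0$, take $W=\proj\vac_S\otimes I$, for which $WQ\alpha=0$. If $z\ne0$, take
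\[
W=\proj\vac_S\otimes e^{-tH_v},\qquad v=z/\|z\|,\qquad t=\lceil\gamma^{-2}\rceil .
\]
Let $\pi_j$ be the weight-$j$ component of $\pi(z)$. Since $\pi_{j+1}=a_z^\dagger\pi_j/(j+1)$,
\[
\pi(z)-\pi_0=a_v^\dagger\phi,\qquad\text{where}\quad\phi=\|z\|\sum_j\frac{\pi_j}{j+1}.
\]
Let $J$ be a sum of independent Bernoulli variables with means $p_i$, for $i\notin S$. For these indices, $p_i\ge|z_i|^2/2$. Hence
\[
\|\phi\|^2=\|z\|^2\,\E\frac1{(1+J)^2}\le\|z\|^2\,\E\frac1{1+J}=\|z\|^2\int_0^1\prod_{i\notin S}(1-p_iy)\,dy\le\frac{\|z\|^2}{\sum_{i\notin S}p_i}\le2 .
\]
Also $\|e^{-tH_v}a_v^\dagger\|^2=\|H_ve^{-2tH_v}\|\le1/(2et)$. Therefore $\|WQ\alpha\|\le\|e^{-tH_v}a_v^\dagger\phi\|\le\gamma$.

In every case, Lemma~\ref{lem:simulate} and~\eqref{eq:trotter} provide the estimator. Since $W\succeq\proj\vac$, the first inequality in~\eqref{eq:test} holds. For the second, let $R=\proj\vac+I-W$. Then $0\preceq R\preceq I$ and $\|R\alpha-\alpha\|=\|WQ\alpha\|\le\gamma$. Thus
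\[
\proj\alpha\preceq R\proj\alpha R+2\gamma I\preceq R+2\gamma I .
\]
Taking the trace against $\rho$ finishes the proof.
\end{proof}

Let $\mathcal N$ be a $\gamma$-net of $\Pi_n$ of size $(n/\gamma)^{O(n)}$. By Hoeffding's inequality and a union bound, $O_\gamma(n\log n)$ snapshots estimate $\tr(\rho W_{\psi,\alpha})$ within $2\gamma$ for all $\psi,\alpha\in\mathcal N$, with probability at least $2/3$. Define the score of $\psi$ as the minimum of its estimates over $\alpha\in\mathcal N$. Output a state $\hat\psi\in\mathcal N$ of highest score.

Let $\alpha_*$ maximize $F$ on $\mathcal N$. By the first inequality in~\eqref{eq:test}, its score is at least $F(\alpha_*)-2\gamma$. Hence $\tr(\rho W_{\hat\psi,\alpha_*})\ge F(\alpha_*)-4\gamma$. The second inequality now gives
\[
F(\hat\psi)\ge2F(\alpha_*)-1-6\gamma\ge1-2\,\optI-8\gamma .
\]
Rescaling $\gamma$ proves Theorem~\ref{thm:breakdown}(b).\qed

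\section{Tightness of the Exponent for Fidelity}\label{sec:exponent}

We use the following known result on noisy population recovery.

\begin{fact}[\cite{DOS17,PSW17}]\label{fact:population}
Fix $\eps>0$. Suppose samples from an unknown distribution $p$ on $\{0,1\}^n$ are observed after each bit is flipped independently with probability $1/3$. Then $\exp(O_\eps(n^{1/3}))$ samples suffice to estimate $p(0^n)$ within $\eps$, with probability at least $2/3$.
\end{fact}

\begin{proposition}\label{prop:exponent}
Fix $\eps>0$. For every $\rho$, random Pauli measurements on $\exp(O_\eps(n^{1/3}))$ copies and unbounded computation suffice to find $\hat\psi\in\Pi_n$ with $1-F(\hat\psi)\le\optI+\eps$, with probability at least $2/3$.
\end{proposition}

\begin{proof}
Let $\psi\in\Pi_n$ have Bloch vectors $r_i$. Given a snapshot, set bit $i$ to $0$ with probability $(1+s_i\cdot r_i)/2$, independently for each $i$. The resulting effect on qubit $i$ is $(I+r_i\cdot\vec\sigma/3)/2$. This is the same as measuring in the basis $\{\psi_i,\psi_i^\perp\}$ and flipping the outcome with probability $1/3$.

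Before the flips, the all-zero outcome has probability $F(\psi)$. So Fact~\ref{fact:population} estimates $F(\psi)$ within $\eps/3$. Taking medians over $O_\eps(n\log n)$ batches makes the estimates simultaneously accurate on an $(\eps/3)$-net of $\Pi_n$. We output the point of the net with the largest estimate.
\end{proof}

\end{document}
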